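# Sharp Limits on Flow-Interval Bounds for a Water Distribution Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Smith (1997) solve a pipe network design problem by partitioning flow intervals and bounding each subproblem through the Reformulation-Linearization Technique (RLT). We determine how accurate a polynomial-time bound on such a subproblem can be in the worst case. Fix a pipe catalog with convex costs and a rational head-loss exponent $e\in(1,2]$. Suppose that all pipes are new, flow directions are known, and the endpoints of each flow interval have ratio at most $\rho$. We judge a bound by an accompanying design, through the ratio of its cost to the bound and the factor by which its head drops exceed its friction losses. Up to an arbitrarily small tolerance, a slight refinement of the RLT relaxation achieves explicit factors $\alpha^*(\rho)$ and $\theta^*(\rho)$. Improving either factor is NP-hard, even at unlimited expense in the other. For $\rho=1+\delta$ with $\delta\to0$, the original relaxation already has the best leading error terms among polynomial-time bounds with hydraulic error $O(\delta^2)$, unless P = NP. Finally, with no complexity assumption, we construct networks on which RLT products of order proportional to the network size, unlimited range reduction, and arbitrary branching on flows need exponentially many nodes to improve on $\alpha^*(\rho)$.

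**Key words:** Water distribution systems, reformulation-linearization technique, hardness of approximation, range reduction.

## 1. Introduction

A water distribution network must deliver given demands at acceptable pressures, and wider pipes lose less pressure but cost more. In the split-pipe design problem, each link of a given layout is assembled from segments of commercial diameters so as to minimize the total cost. With the flows fixed, this is a linear program. In a looped network the flows are unknown, and the problem is nonconvex.

Alperovits and Shamir (1977) used this structure in a local search over the flows. Eiger *et al.* (1994) obtained a global method by subdividing a hyperrectangle of flows. Sherali and Smith (1997) did so for an arc-based model, bounding each subproblem by a linear program built from chords, tangents, and RLT products. They closed by proposing several enhancements, including further product constraints, other branching rules, range reduction, and convex outer approximations. Sherali *et al.* (1998, 2001) went on to develop other relaxations and partitioning schemes, and solved larger test networks. For the variant with one diameter per link, which is NP-hard (Yates *et al.*, 1984), convex relaxations and cuts were developed by Raghunathan (2013) and Tasseff *et al.* (2020).

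The strength of these relaxations has been compared mainly by computation. On the theoretical side, Kannan and Barton (2018) showed that particular bounding schemes may converge only to first order when some variables are never partitioned, as the segment lengths are here. This leaves open what a better scheme could achieve. We know of no earlier result that identifies the best accuracy attainable from flow intervals of a given width.

We identify it for networks of new pipes with known flow directions, under the assumptions on the catalog and exponent stated in Section 2. Let the endpoints of every flow interval have ratio at most $\rho$.

* If tangents are chosen separately for each diameter, the relaxation of Sherali and Smith yields a design costing at most $\alpha^*(\rho)$ times the bound. Up to an arbitrarily small tolerance, every head drop lies between 1 and $\theta^*(\rho)$ times the friction loss. For every rational $\rho>1$, reducing either constant is NP-hard once the tolerance is small enough (Propositions 2 and 6).
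* For $\rho=1+\delta$, the unmodified relaxation has relative hydraulic error at most $e(e-1)\delta^2/8$ and relative cost error at most $\Gamma\delta+O(\delta^2)$, where $\Gamma$ is explicit. Among bounds with hydraulic error $O(\delta^2)$, reducing either coefficient is NP-hard (Propositions 2, 3 and 7).
* Higher-order products, range reduction, and branching on flows, even in combination, need exponentially large trees to beat $\alpha^*(\rho)$ in the worst case (Proposition 9).

The hardness proofs start from Label Cover. Bellare and Rogaway (1995) used two-prover games in the study of nonlinear programming. Our encoding of labels is a version of the long code of Bellare *et al.* (1998), and label consistency was enforced through linear constraints by Guruswami *et al.* (2016), among others. Our contribution is a pipe network in which such a game decides whether the entire error of the relaxation can be physically realized.

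Section 2 states the model and the measure of accuracy, and Section 3 proves the guarantees. Section 4 constructs the hard networks. Sections 5 and 6 derive the conditional and unconditional lower bounds, and Section 7 discusses their scope.

## 2. Model Formulation

We use the following notation.

* $a=(i,j)$: a link, directed along its flow, of length $L_a>0$.
* $b_i$: the supply at node $i$, negative for a demand.
* $h_i$: *decision variable*, the total head at node $i$, elevation included.
* $Q_a$: *decision variable*, the flow on link $a$.
* $\Omega=\{Q:Q^L\le Q\le Q^U\}$, with $Q^L>0$. An instance has *ratio at most* $\rho$ if $Q_a^U\le\rho Q_a^L$ for all $a$.
* $r_k,c_k$: the resistance and cost per unit length of pipe size $k=1,\dots,K$.
* $x_{ak}$: *decision variable*, the fraction of link $a$ built from size $k$.

The problem is

$$\textbf{NOP}(\Omega):\quad\text{Minimize }\ \sum_a L_a\sum_k c_kx_{ak}\tag{1a}$$

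subject to

$$\text{net outflow at } i\ \begin{cases}=b_i&\text{at a demand node,}\\ \le b_i&\text{at a source,}\end{cases}\tag{1b}$$

$$h_i-h_j=\phi_a\equiv L_aQ_a^e\sum_kr_kx_{ak}\quad\text{for each }a=(i,j),\tag{1c}$$

$$h_i^L\le h_i\le h_i^U\quad(\text{with no lower bound at a source}),\tag{1d}$$

$$\sum_kx_{ak}=1\ \text{ for each }a,\qquad x\ge0,\qquad Q\in\Omega.\tag{1e}$$

Its optimal value is denoted by $\nu$, with $\nu=\infty$ if it is infeasible.

All data are rational. The exponent $e\in(1,2]$ and the catalog are fixed throughout. We assume that $K\ge2$, that $0<r_1<\dots<r_K$ and $c_1>\dots>c_K>0$, and that the slopes $\mu_k=(c_k-c_{k+1})/(r_{k+1}-r_k)$ are strictly decreasing.

Let $c(r)$ interpolate the points $(r_k,c_k)$ linearly, with $c(r)=c_K$ for $r\ge r_K$. This function is convex, nonincreasing, and $\mu_1$-Lipschitz on $[r_1,\infty)$. For $r\in[r_1,r_K]$ it is the least unit cost of a link with resistance $\sum_kr_kx_{ak}=r$, and two adjacent sizes attain it.

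REMARK 1 (*Relation to the Original Model*). This is the model of Sherali and Smith with all directions determined, no retained pipe segments, and no paid elevation of sources. Both of their exponents, 1.852 and 2, are covered. Since it is a special case, our negative results also apply to their full model. □

A relaxation can be feasible when NOP($\Omega$) is not, so a measure of accuracy must allow some hydraulic error. For $0\le\eta<1$ and $1\le\theta\le\infty$, an **$(\eta,\theta)$-solution** satisfies (1b), (1d), (1e), and

$$(1-\eta)\phi_a\le h_i-h_j\le\theta\phi_a\quad\text{for each }a=(i,j).\tag{2}$$

A surplus of head, limited by $\theta$, can be dissipated by a valve. A deficit cannot be corrected in this way, and we keep $\eta$ small.

A *bounding procedure* returns a value $LB\le\nu$, possibly $\infty$. It has **accuracy $(\alpha,\eta,\theta)$** if, whenever $LB$ is finite, some $(\eta,\theta)$-solution costs at most $\alpha\,LB$. The procedure is not required to find that solution.

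Two constants govern the results. With $g$ the chord of $Q^e$ over $[1,\rho]$, put

$$\theta^*(\rho)=\max_{1\le Q\le\rho}\frac{g(Q)}{Q^e}=\frac{\rho^e-\rho}{(e-1)(\rho-1)}\left(\frac{(e-1)(\rho^e-1)}{e(\rho^e-\rho)}\right)^{e}.\tag{3}$$

This is the generalized Kantorovich constant, equal to $(1+\rho)^2/(4\rho)$ for $e=2$. Also put

$$\alpha^*(\rho)=\max_{x,q}\ \frac{c(\hat r(x,q))}{\sum_kc_kx_k},\qquad \hat r(x,q)=\frac{\sum_kr_kx_kq_k^e}{\left(\sum_kx_kq_k\right)^e},\tag{4}$$

where $x$ ranges over probability vectors and $q$ over $[1,\rho]^K$. Jensen's inequality gives $\hat r\ge r_1$, so (4) is well defined. Both constants are at least 1 and nondecreasing in $\rho$.

## 3. Accuracy of the Reformulation-Linearization Based Relaxation

The relaxation RLT[NOP($\Omega$)] introduces a variable $\lambda_{ak}$ for the product $Q_ax_{ak}$. Write $J_a=(h_i-h_j)/L_a$ and $q_{ak}=\lambda_{ak}/x_{ak}$, with $q_{ak}=Q_a^L$ if $x_{ak}=0$. In this notation, it replaces (1c) by

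$$\sum_k\lambda_{ak}=Q_a,\qquad Q_a^Lx_{ak}\le\lambda_{ak}\le Q_a^Ux_{ak},\tag{5a}$$

$$J_a\le\sum_kr_kx_{ak}\,g_a(q_{ak}),\tag{5b}$$

$$J_a\ge\sum_kr_kx_{ak}\,f(q_{ak}).\tag{5c}$$

Here $g_a$ is the chord of $Q^e$ over $[Q_a^L,Q_a^U]$, and $f$ runs through six tangents, one of them at the midpoint. For a fixed flow, $g_a$ and $f$ equal the constant $Q_a^e$. The constraints are linear in $(x,\lambda)$. In effect, they let each segment of a link carry its own flow $q_{ak}$, provided that these flows average to $Q_a$.

As in the first step of Sherali and Smith's heuristic, we keep the flows and heads of a relaxed solution and refit each link with two adjacent sizes.

PROPOSITION 1. *Let the instance have ratio at most $\rho$, and let $0\le\eta<1\le\theta_0$. Suppose that $(Q,h,x,\lambda)$ satisfies (1b), (1d), (1e), (5a), and*

$$(1-\eta)\sum_kr_kx_{ak}q_{ak}^e\le J_a\le\theta_0\,r_K\,g_a(Q_a)\quad\text{for each }a.\tag{6}$$

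*Then there is an $(\eta,\theta_0\theta^*(\rho))$-solution $(Q,h,x')$ whose cost is at most $\alpha^*(\rho)$ times that of $x$.*

*Proof.* Fix a link, omit its index, and let $\hat r=\hat r(x,q)$. By (5a) and (6), we can choose $r'$ with

$$\max\{\hat r,\ J/Q^e\}\le r'\le J/((1-\eta)Q^e).\tag{7}$$

Build the link at least cost with resistance $r=\min\{r',r_K\}$. Since $\hat r$ is invariant under scaling of $q$, the unit cost is

$$c(r)=c(r')\le c(\hat r)\le\alpha^*(\rho)\sum_kc_kx_k.$$

By (7), $(1-\eta)rQ^e\le J$. If $r=r'$, then $J\le rQ^e$. Otherwise $r=r_K$, and (3) and (6) give $J\le\theta_0\theta^*(\rho)\,rQ^e$. □

Define

$$\kappa=\frac{e(e-1)}8,\qquad \Gamma=e\,\max_{k<K}\frac{\sqrt{c_k}-\sqrt{c_{k+1}}}{\sqrt{c_k}+\sqrt{c_{k+1}}}.\tag{8}$$

PROPOSITION 2 (*Guarantees*).

*(a) For fixed $\rho>1$ and $\eta\in(0,1)$, some polynomial-time bounding procedure has accuracy $(\alpha^*(\rho),\,\eta,\,(1+\eta)\theta^*(\rho))$ on instances of ratio at most $\rho$. It also finds the corresponding solution.*

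*(b) For $0<\delta\le1$, the value of* RLT[NOP($\Omega$)] *has accuracy $(\alpha^*(1+\delta),\,\kappa\delta^2,\,1+\kappa\delta^2)$ on instances of ratio at most $1+\delta$.*

*Proof.* Since $g_a$ is affine and positive on the flow interval, (5a) and (5b) imply $J_a\le r_Kg_a(Q_a)$.

(a) For each link, use a constant number of tangents, rounded to rational coefficients, whose maximum $f$ satisfies $(1-\eta/2)Q^e\le f(Q)\le Q^e$ on the interval. Impose (5c) with this $f$. One extra variable for each term $x_{ak}f(q_{ak})$ makes the constraint linear. In (5b), replace $g_a$ by a rational affine function lying between $g_a$ and $(1+\eta)g_a$ on the interval.

The result is a linear programming relaxation of polynomial size. Its solutions satisfy (6) with $\theta_0=1+\eta$, even with $\eta/2$ in place of $\eta$ on the left. Hence every $r'$ between $J/((1-\eta/2)Q^e)$ and $J/((1-\eta)Q^e)$ satisfies (7), and a rational such $r'$ can be found in polynomial time. Now apply Proposition 1.

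(b) Scale a link so that $Q_a^L=1$. The second derivative of $Q^e$ is at most $e(e-1)$ for $Q\ge1$. Thus both the chord and the midpoint tangent differ from $Q^e$ by at most $\kappa\delta^2\le\kappa\delta^2Q^e$ on the interval. It follows that $\theta^*(1+\delta)\le1+\kappa\delta^2$, and that (6) holds with $\eta=\kappa\delta^2$ and $\theta_0=1$. □

The separate tangents in (a) are perspective cuts in the sense of Frangioni and Gentile (2006). We next evaluate the cost factor on narrow intervals.

PROPOSITION 3. *As $\delta\to0$, $\ \alpha^*(1+\delta)=1+\Gamma\delta+O(\delta^2)$.*

*Proof.* The function $c$ is the maximum of the constant $c_K$ and the affine functions $\ell_j(r)=c_j-\mu_j(r-r_j)$, $j<K$. The numbers $\psi_{jk}=c_k-\ell_j(r_k)$ vanish for $k\in\{j,j+1\}$ and are positive otherwise. Write $q_k=1+\delta s_k$ with $s_k\in[0,1]$, and put $\bar s=\sum_kx_ks_k$. Uniformly in $x$ and $s$,

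$$\ell_j(\hat r)-\sum_kc_kx_k=-\sum_k\psi_{jk}x_k-e\delta\mu_j\sum_kx_kr_k(s_k-\bar s)+O(\delta^2).\tag{9}$$

If this is nonnegative, then $x$ has mass $O(\delta)$ outside $\{j,j+1\}$. The last sum is then $x_j(1-x_j)(r_{j+1}-r_j)(s_{j+1}-s_j)+O(\delta)$, so (9) is at most

$$e\delta\,x_j(1-x_j)(c_j-c_{j+1})+O(\delta^2).\tag{10}$$

Moreover, (9) equals (10) when $x_j+x_{j+1}=1$, $s_j=1$ and $s_{j+1}=0$. By the Cauchy–Schwarz inequality,

$$\max_{0<t<1}\frac{t(1-t)}{tc_j+(1-t)c_{j+1}}=\frac1{(\sqrt{c_j}+\sqrt{c_{j+1}})^2}.$$

Dividing (10) by $\sum_kc_kx_k$ and maximizing over $x$ and $j$ gives the result. □

## 4. Design of a Family of Hard Networks

The relaxation errs by letting different parts of one pipe carry different flows. We now build a long pipe whose parts really can do so if a certain game is satisfiable. If the game is far from satisfiable, most parts are forced to carry almost the same flow.

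A *game* consists of a bipartite graph $(U,V,E)$ with no isolated vertices, a label set $[R]=\{1,\dots,R\}$, and maps $\pi_{uv}:[R]\to[R]$ for $uv\in E$. A labeling $\ell$ of the vertices *satisfies* $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We write $n=|E|$.

A *pattern* is a list of $M\ge2$ pairs $(s_t,k_t)$, each consisting of a rational $s_t\in[0,1]$ and a pipe size $k_t$. Given a rational $\delta=\rho-1>0$, put

$$\bar s=\frac1M\sum_ts_t,\quad \bar Q=1+\delta\bar s,\quad \bar J=\frac1M\sum_tr_{k_t}(1+\delta s_t)^e,\quad \bar c=\frac1M\sum_tc_{k_t}.$$

Thus $\bar Q$, $\bar J$ and $\bar c$ are the mean flow, loss, and cost of a unit pipe whose $t$-th part has size $k_t$ and carries the flow $1+\delta s_t$.

### 4.1. A Linear System

Let $W$ be the set of maps $w:[R]\to[M]$. Introduce variables $p_{ul}\in[0,1]$ for $u\in U$, $l\in[R]$, and $z_{vw}\in[0,1]$ for $v\in V$, $w\in W$. For $\xi\ge0$, consider the system

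$$\sum_lp_{ul}=1\quad(u\in U),\qquad\sum_wz_{vw}=|W|\,\bar s\quad(v\in V),\tag{11a}$$

$$z_{vw}+\sum_l\left(2-s_{w(\pi_{uv}(l))}\right)p_{ul}\le2+\xi\quad(uv\in E,\ w\in W).\tag{11b}$$

A labeling $\ell$ gives the point

$$p_{ul}=1\text{ if }l=\ell(u),\quad p_{ul}=0\text{ otherwise},\quad z_{vw}=s_{w(\ell(v))}.\tag{12}$$

This point satisfies (11a). It also satisfies (11b) with $\xi=0$ at every satisfied edge.

PROPOSITION 4. *If the game has value at most $\sigma$, then every solution of (11) satisfies*

$$\frac1{n|W|}\sum_{uv\in E}\ \sum_{w\in W}(z_{vw}-\bar s)^2\le\sigma+4\xi.$$

*Proof.* Let $P_{uv}$ be the image of the probability vector $p_u$ under $\pi_{uv}$. Let $\langle\cdot\rangle$ denote the average over $w$, and put

$$Z_v(w)=z_{vw}-\bar s,\qquad Y_{uv}(w)=\sum_lP_{uv}(l)\,(s_{w(l)}-\bar s).$$

Both functions have mean zero and absolute value at most 1. By (11), $Z_v\le Y_{uv}+\xi$. Hence

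$$\langle|Z_v-Y_{uv}|\rangle=2\langle(Z_v-Y_{uv})^+\rangle\le2\xi.\tag{13}$$

For any edges $uv$ and $u'v$, possibly equal,

$$Z_v^2-Y_{uv}Y_{u'v}=Z_v(Z_v-Y_{uv})+Y_{uv}(Z_v-Y_{u'v}).$$

The values $s_{w(l)}$, $l\in[R]$, are independent and have variance at most 1. Therefore

$$\langle Z_v^2\rangle\le\langle Y_{uv}Y_{u'v}\rangle+4\xi\le\sum_lP_{uv}(l)P_{u'v}(l)+4\xi.$$

Let $P_v$ be the average of $P_{u'v}$ over the edges at $v$. Averaging over $u'$ gives

$$\langle Z_v^2\rangle\le\sum_lP_{uv}(l)P_v(l)+4\xi.$$

The last sum is the probability that $uv$ is satisfied when labels are drawn independently from the distributions $p_u$ and $P_v$. Its average over $E$ is therefore at most $\sigma$. □

### 4.2. The Network

Fix a rational $\bar\delta\ge\delta$. Let $B$ be a large integer such that $B^e$ is also an integer, and put $\beta=\delta/B$. Let $\Delta=r_K(1+\bar\delta)^2+4R+7$, and fix a rational $H_0>0$ with $1+\Delta/H_0<r_K/r_1$. We require

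$$B\ge\max\{4,\bar\delta\},\qquad(1+\Delta/H_0)(1+\beta)^2\le r_K/r_1.\tag{14}$$

The network has one source, whose supply is the total demand.

*Cells.* A cell for a variable $y$ of (11) has an entry node and an exit node, joined by a *main link*. The flow interval of this link is $[Q^0,Q^0+\delta]$, where $Q^0\in\{1,B\}$, and we write its flow as $Q^0+\delta y$. Each of the two nodes is incident to two further links:

* a *feed* from the source, with fixed flow $B^2$ and length $H_0/(r_1B^{2e})$;
* an outgoing *drain*, with flow interval $[B,B+\delta]$ and length $H_0/(r_1(1+\beta)^2B^e)$.

*Chains.* A chain is a sequence of cells in which each exit is joined to the next entry by a *spacer*, a link with fixed flow 1. The spacers of a chain have equal lengths, with total $\beta^2/r_K$.

Let $\iota\in\{0,1\}$ be the number of spacers at a node. An entry has demand $B^2+\iota-Q^0-B-\delta$, and an exit has demand $B^2-\iota+Q^0-B$. Both are positive. Conservation at the two nodes says exactly that

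$$\text{the entry drain carries }B+\delta(1-y),\qquad\text{the exit drain carries }B+\delta y.\tag{15}$$

The head of each chain node is restricted to $[H_0,H_0+\Delta]$, and that of the first node is fixed at $H_0+\Delta$. Bounds on the last node can then impose limits on the *drop*, the total fall in head along the chain. Each edge $uv$ of the game receives the following chains.

* One **test chain**, with a cell for each $z_{vw}$, $w\in W$. Here $Q^0=1$ and each main link has length $1/|W|$. The drop is restricted to an interval with rational endpoints that contains $\bar J+\beta^2$ and lies within $[\bar J,\bar J+2\beta^2]$.
* For each $w\in W$, one **gauge chain**, with a cell for each of the $R+1$ variables in (11b). Here $Q^0=B$. A variable with coefficient $\gamma\in[1,2]$ in (11b) has a main link of length $\gamma/(r_1B^e)$. With $G\le2R+1$ the sum of these coefficients, the drop is restricted to be at most

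$$G+2e\beta+(G+1)\beta^2.\tag{16}$$

All these limits are at most $\Delta$, because $\beta\le1$.

*Sinks.* List the cells of each variable in any order. The exit drain of each cell and the entry drain of the next end at a common sink of demand $2B+\delta$. By (15), conservation there says that the two cells have the same value of $y$.

One entry drain and one exit drain remain for each variable. Consider an equation of (11a) with $n'$ variables and right-hand side $S$. The remaining entry drains of its variables end at a sink of demand $n'(B+\delta)-\delta S$. Their remaining exit drains end at a sink of demand $n'B+\delta S$. Conservation at either sink is that equation.

All sinks have head 0, and the head of the source is at most $2H_0+\Delta$.

The instance has ratio at most $\rho$, and it has $O(n)$ links for fixed $M$ and $R$. Its flows satisfying (1b) and $Q\in\Omega$ correspond exactly to the points $(p,z)$ with coordinates in $[0,1]$ that satisfy (11a).

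PROPOSITION 5. *There is an integer $C$, depending only on the catalog, $e$, $\bar\delta$, $M$ and $R$, such that (14) and the following statements hold whenever $B\ge C$.*

*(a) If the game has value 1, then $\nu\le\nu_0\equiv n(\bar c+CB^{-e})$.*

*(b) Suppose that the game has value at most $\sigma$, and put $D=\sigma+C(\beta+\eta/\beta)$. Then every $(\eta,\theta)$-solution satisfies*

$$\theta\ \ge\ \frac{\bar J}{r_K(\bar Q^e+\delta^2D)+\beta^2},\tag{17}$$

$$\text{cost}\ \ge\ n\cdot c\!\left(\frac1{\bar Q^e}\left[\frac{\bar J+2\beta^2}{1-\eta}+2\rho r_K\delta\sqrt D\right]\right).\tag{18}$$

*Proof.* Since $1<e\le2$, for all $Q,Q'\ge1$ we have

$$0\le Q^e-(Q')^e-e(Q')^{e-1}(Q-Q')\le(Q-Q')^2.\tag{19}$$

(a) Take the flows given by (12) for a labeling $\ell$ that satisfies every edge. Build the spacers from size $K$, so that they lose $\beta^2$ in each chain.

In a test chain, build the main link of $z_{vw}$ from size $k_{w(\ell(v))}$. The index $w(\ell(v))$ is uniformly distributed over $[M]$. These links therefore lose $\bar J$ and cost $\bar c$ in total, and the drop $\bar J+\beta^2$ is permitted.

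In a gauge chain, build the main links from size 1. By (19) and (11b) with $\xi=0$, the drop is

$$\sum\gamma(1+\beta y)^e+\beta^2\le G+2e\beta+(G+1)\beta^2,$$

which is permitted. All chain heads are now determined, and they lie in $[H_0,H_0+\Delta]$.

Set the source head to $2H_0+\Delta$. Each feed and each drain must then lose between $H_0$ and $H_0+\Delta$. Given its length and flow, the resistance it needs lies between $r_1$ and $r_1(1+\Delta/H_0)(1+\beta)^2$. By (14), this resistance is available.

Each game edge accounts for a bounded number of links other than test main links, and each of them has length $O(B^{-e})$. The links of one game edge thus cost at most $\bar c+CB^{-e}$.

(b) Every link has a nonnegative head difference. By (2) and (19), the drop of a gauge chain is at least $(1-\eta)(G+e\beta\sum\gamma y)$. Compare this with (16), noting that $G+e\beta\sum\gamma y\le3G$. We obtain

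$$e\beta\sum\gamma y\le2e\beta+(G+1)\beta^2+3G\eta.$$

Hence (11b) holds with $\xi=(6R+3)(\beta+\eta/\beta)$.

Now let $\langle\cdot\rangle$ denote the average over all test main links, and let $Q$ and $r$ denote the flow and resistance of such a link. For $C\ge4(6R+3)$, equation (11a) and Proposition 4 give

$$\langle Q\rangle=\bar Q,\qquad\langle(Q-\bar Q)^2\rangle\le\delta^2D.\tag{20}$$

The average drop of a test chain is at least $\bar J$ and at most $\theta(r_K\langle Q^e\rangle+\beta^2)$. By (19) and (20), $\langle Q^e\rangle\le\bar Q^e+\delta^2D$. This proves (17).

The upper limit on the drop gives $(1-\eta)\langle rQ^e\rangle\le\bar J+2\beta^2$. Also $|Q^e-\bar Q^e|\le2\rho|Q-\bar Q|$ on $[1,\rho]$. By (20) and the Cauchy–Schwarz inequality,

$$\bar Q^e\langle r\rangle\le\langle rQ^e\rangle+2\rho r_K\delta\sqrt D.$$

The test main links have total length $n$, so they cost at least $n\langle c(r)\rangle\ge n\,c(\langle r\rangle)$. As $c$ is nonincreasing, (18) follows. □

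REMARK 2 (*Locality*). In the proof of (a), each nonfixed flow depends on the label of one vertex, and (1b) holds for every labeling. The heads and pipe sizes of the chains of an edge $uv$, including their feeds and drains, depend only on $\ell(u)$ and $\ell(v)$. They satisfy their constraints and cost at most $\bar c+CB^{-e}$ whenever this one edge is satisfied. □

REMARK 3 (*A Feasible Variant*). The lower limit on the drop of a test chain is needed only for (17). If it is omitted, (a) and (18) remain valid, and the network is feasible whenever (11) is solvable with $\xi=0$.

Indeed, (13) then gives $z_{vw}=\sum_lP_{uv}(l)s_{w(l)}$. By Jensen's inequality, the main links of a test chain lose at most $\bar J$ when built from size 1. The remaining links are built as in (a). □

## 5. Limits on Polynomial-Time Bounds

We use the following standard consequence of the PCP theorem (Arora *et al.*, 1998) and parallel repetition (Raz, 1998).

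**Label Cover theorem.** *For every $\sigma>0$ there is an $R$ such that it is NP-hard to distinguish games with $R$ labels and value 1 from those with value at most $\sigma$.*

Once the pattern, $\delta$, $R$ and $B$ are fixed, the network of a game can be written down in polynomial time.

PROPOSITION 6 (*Exact Thresholds*). *Fix a rational $\rho>1$, and consider single-source instances of ratio at most $\rho$.*

*(a) For $1\le\theta<\theta^*(\rho)$ there is an $\eta>0$ such that it is NP-hard to distinguish feasible instances from instances with no $(\eta,\theta)$-solution.*

*(b) For $1\le\alpha<\alpha^*(\rho)$ there is an $\eta>0$ such that it is NP-hard, given an instance and a number $\nu_0$, to distinguish $\nu\le\nu_0$ from the case in which every $(\eta,\infty)$-solution costs more than $\alpha\nu_0$. This holds even for instances known to be feasible.*

*Proof.* Take $\bar\delta=\delta=\rho-1$ and $\eta=\beta^2$. For fixed $\sigma$, and hence fixed $R$ and $C$, we have $D\to\sigma$ as $B\to\infty$. Choose $\sigma$ small and then $B$ large. The right side of (17) then comes arbitrarily close to $\bar J/(r_K\bar Q^e)$. Likewise, the right side of (18) divided by $\nu_0$ comes arbitrarily close to $c(\bar J/\bar Q^e)/\bar c$. It remains to specify the pattern, which is chosen first.

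(a) Take every $k_t=K$ and every $s_t\in\{0,1\}$. Then $\bar J=r_Kg(\bar Q)$. By (3), the rational number $\bar s$ can be chosen so that $g(\bar Q)/\bar Q^e>\theta$. Proposition 5 gives the reduction.

(b) By continuity, there are rational $x$ and $q$ for which the ratio in (4) exceeds $\alpha$. Let $M\ge2$ be a common denominator of the $x_k$, and list the pair $((q_k-1)/\delta,\,k)$ exactly $Mx_k$ times. Then $c(\bar J/\bar Q^e)/\bar c>\alpha$, and Proposition 5 again gives the reduction.

For the last assertion, use the variant in Remark 3, and first test (11) with $\xi=0$ by linear programming. If it is solvable, the network is feasible. If not, the game does not have value 1, and we output a feasible one-link instance with $\nu_0=0$. □

A bounding procedure of accuracy $(\alpha',\eta,\theta)$, for any finite $\alpha'$, decides the problem in (a) by whether $LB$ is finite. One of accuracy $(\alpha,\eta,\infty)$ decides the problem in (b) by whether $LB\le\nu_0$. Thus neither constant in Proposition 2(a) can be reduced unless P = NP.

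The original relaxation has a deficit of up to $\kappa\delta^2$. To compare against it, we need hardness that survives deficits of this order.

PROPOSITION 7 (*Narrow Intervals*). *Fix $T>0$, $0\le\kappa'<\kappa$ and $0\le\Gamma'<\Gamma$. For every sufficiently small rational $\delta>0$, the two problems of Proposition 6 are NP-hard with*

$$\rho=1+\delta,\qquad\eta=T\delta^2,\qquad\theta=1+\kappa'\delta^2,\qquad\alpha=1+\Gamma'\delta.$$

*Proof.* Take $\bar\delta=1$. The pattern and $\sigma$ will be independent of $\delta$, so $R$ and $C$ are too. Let $B$ be the least integer $B\ge\delta^{-(e+1)/(2e)}$ for which $B^e$ is an integer. Then $B$ is asymptotic to this power of $\delta$. Since $e>1$, as $\delta\to0$ we have

$$B\to\infty,\qquad\beta=o(\delta),\qquad B^{-e}=o(\delta),\qquad\eta/\beta=T\delta B\to0.$$

In particular, $D=\sigma+o(1)$ and $\nu_0=n(\bar c+o(\delta))$.

For the first problem, use the pattern $(0,K),(1,K)$. Then $\bar J/r_K=\bar Q^e+\kappa\delta^2+o(\delta^2)$. The right side of (17) is $1+(\kappa-\sigma)\delta^2+o(\delta^2)$, so it suffices to take $\sigma<\kappa-\kappa'$.

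For the second, let $j$ attain the maximum in (8), and use copies of $(1,j)$ and $(0,j+1)$. By the equality case in the proof of Proposition 3, a suitable rational proportion gives

$$c(\bar J/\bar Q^e)\ge\bar c\,(1+\Gamma''\delta)-O(\delta^2)\quad\text{for some }\Gamma''>\Gamma'.$$

The argument of $c$ in (18) exceeds $\bar J/\bar Q^e$ by $2r_K\sqrt\sigma\,\delta+o(\delta)$. As $c$ is $\mu_1$-Lipschitz, the right side of (18) is at least

$$\nu_0\left[1+\left(\Gamma''-2\mu_1r_K\sqrt\sigma/\bar c\right)\delta-o(\delta)\right].$$

Choose $\sigma$ so that the coefficient of $\delta$ exceeds $\Gamma'$. □

REMARK 4 (*Order of Convergence*). Unless P = NP, no polynomial-time bounding procedure has worst-case errors $O(\delta^2)$ in both cost and head loss. The first-order cost error is therefore inherent in subproblems defined by flow intervals. For the fourteen-size catalog tabulated by Sherali and Smith, with $e=1.852$, the optimal coefficients are $\Gamma\approx0.417$ and $\kappa\approx0.197$. □

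## 6. Higher-Order Products, Range Reduction, and Branching

We now treat four of the enhancements proposed by Sherali and Smith without any complexity assumption. Flows that are fixed in the given instance are regarded as constants. Each constraint of our networks then involves a bounded number of variables.

A **$d$-local solution** of NOP($\Omega$) assigns a finitely supported probability distribution to each set of at most $d$ variables. The distributions must agree on common variables. Each must be supported on points that satisfy all constraints involving only its own variables. The *cost* and *flow vector* of a $d$-local solution are obtained by taking means.

This is the distributional view of the hierarchy of Sherali and Adams (1990). Consider a product of constraints that involves at most $d$ variables. A $d$-local solution satisfies its linearization when each nonlinear term is replaced by its expectation. For $d\ge K+3$, it also satisfies every valid convex inequality in the variables and products belonging to one link.

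An **order-$d$ proof that $\nu>\nu_0$** is a finite binary tree of hyperrectangles, with the given one at the root, built by the following steps.

1. *Range reduction.* Replace the current $\Omega$ by a sub-hyperrectangle that contains the flow vector of every $d$-local solution of NOP($\Omega$) of cost at most $\nu_0$. This may be repeated any number of times at a node.
2. *Partitioning.* Split any flow interval at any point.
3. *Fathoming.* Declare the node a leaf, provided that NOP($\Omega$) has no $d$-local solution of cost at most $\nu_0$.

Consider any algorithm that branches on flows and uses the above products and inequalities to compute bounds and reduce ranges, with or without an incumbent cutoff. If it reaches a global lower bound above $\nu_0$, then its tree is such a proof.

We need games of small value that appear satisfiable locally. The following construction uses the method of Grigoriev (2001) and Schoenebeck (2008), as extended to codes by Tulsiani (2009). We claim no novelty for it, and include a proof of the form we need.

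PROPOSITION 8. *For every $\sigma\in(0,1)$ there are $R$, $\varepsilon_1>0$, and arbitrarily large games with $R$ labels and value at most $\sigma$ that have the following property. Each set of at most $\varepsilon_1n$ vertices carries a distribution on labelings that satisfy all edges within the set, and these distributions agree on common vertices.*

*Proof.* Let $\mathbb F$ be a field of large prime order $P$. Take $|V|=N$ and $|U|=\Lambda N$, where $\Lambda>8\sigma^{-2}\ln P$ is an integer and $N$ is large. Each $u$ independently chooses distinct random neighbors $v(u,t)$, $t\in\mathbb F$, and independent uniform offsets $b_{ut}\in\mathbb F$.

The labels of $u$ are the $R=P^3$ polynomials $f$ of degree at most 2. The edge to $v(u,t)$ maps $f$ to $f(t)+b_{ut}$, where $\mathbb F$ is identified with a subset of $[R]$. Isolated vertices are discarded at the end.

*Value.* Fix a labeling $V\to\mathbb F$, and let $j_0=\lceil\sigma P/2\rceil$. The probability that some label of a given $u$ satisfies at least $j_0$ of its edges is at most

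$$P^3\binom P{j_0}P^{-j_0}\le\frac{P^3}{j_0!}\le\frac\sigma4$$

for large $P$. By Hoeffding's inequality, this happens for more than a fraction $\sigma/2$ of $U$ with probability at most $\exp(-\sigma^2\Lambda N/8)$. A union bound over the $P^N$ labelings shows that the value is at most $\sigma$ with probability tending to 1.

*Expansion.* Reveal, one at a time, the $Pj$ neighbors chosen by $j\le N/(2P)$ given vertices of $U$. Each repeats an earlier one with conditional probability at most $2Pj/N$. The probability that some $j$ vertices produce at least $3j/2$ repeats is therefore at most

$$\binom{\Lambda N}{j}2^{Pj}\left(\frac{2Pj}N\right)^{3j/2}\le\left(C'\sqrt{j/N}\right)^j,$$

where $C'$ depends only on $P$ and $\Lambda$. For small $\varepsilon_0>0$, the sum over $1\le j\le\varepsilon_0N$ is below $1/2$. Fix a game of value at most $\sigma$ in which none of these events occurs.

*Distributions.* Call $y\in\mathbb F^P$ a *check* if $\sum_ty_tf(t)=0$ for all $f$ of degree at most 2. By interpolation, a nonzero check has at least four nonzero entries. A labeling $\ell$ of the neighbors of $u$ extends to $u$, satisfying all its edges, exactly when

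$$\sum_ty_t\big(\ell(v(u,t))-b_{ut}\big)=0\quad\text{for every check }y.\tag{21}$$

The extension is then unique.

A *combination* selects one check for each $u$. Its *size* is the number of nonzero checks, and its *equation* is the sum of the corresponding equations (21). A combination of size $j\le\varepsilon_0N$ has at least $4j$ nonzero entries. At most $3j$ of these fall on repeated neighbors, so its equation involves at least $j$ variables.

For $S\subseteq V$ with $|S|\le\varepsilon_0N/2$, let $\mathcal L_S$ consist of the combinations of size at most $\varepsilon_0N$ whose equations involve only variables in $S$. Each has size at most $|S|\le\varepsilon_0N/2$, so $\mathcal L_S$ is a vector space. Only its zero element has an equation involving no variable. Hence its equations have a common solution in $\mathbb F^S$.

Take the uniform distribution on their solution set. For $S'\subseteq S$, the projection of this affine set is defined by those of its equations that involve only $S'$, that is, by $\mathcal L_{S'}$. The distributions are therefore consistent.

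Finally, given at most $\varepsilon_0N/(2P)$ vertices of the game, let $S$ contain those in $V$ and all neighbors of those in $U$. Draw a labeling of $S$ and extend it by (21). Since $n=P\Lambda N$, this proves the claim. □

PROPOSITION 9 (*Tree Size*). *Fix a rational $\rho>1$ and $1\le\alpha<\alpha^*(\rho)$. There are $\varepsilon>0$ and arbitrarily large feasible single-source instances of ratio at most $\rho$, each with a number $\nu_0>0$, such that the following hold, where $m$ is the number of links.*

*(a) Every $(0,\infty)$-solution, and hence every feasible solution, costs more than $\alpha\nu_0$.*

*(b) For $1\le d\le\varepsilon m$, every order-$d$ proof that $\nu>\nu_0$ has at least $2^{\varepsilon m}$ leaves.*

*Proof.* Apply the construction of Proposition 6(b), in the variant of Remark 3, to the games of Proposition 8. This gives (a). The means of (12) under the local distributions solve (11) with $\xi=0$, so the instances are feasible.

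For (b) we use an adversary argument in the manner of Pudlák and Impagliazzo (2000). Let $n_0=\lfloor\varepsilon_1n\rfloor$ and $1\le d\le n_0/4$. A *state* is a labeling of at most $n_0-2d$ vertices that has positive probability. Conditioning on a state leaves consistent distributions on all sets of at most $2d$ vertices. Each flow is a function of at most one label. We say that a state *fits* $\Omega$ if each flow lies in its interval with conditional probability 1. The empty state fits the root.

By Remark 2, any $d$ variables are determined by the labels of at most $2d$ vertices, and the resulting values satisfy the constraints among those variables. Thus a state that fits $\Omega$ gives a $d$-local solution of NOP($\Omega$). The links of each game edge have expected cost at most $\bar c+CB^{-e}$, so this solution costs at most $\nu_0$.

We claim that if a state on at most $n_0-2d-j$ vertices fits a node, then the subtree of that node has at least $2^j$ leaves. This is clear for $j=0$. For $j\ge1$, we use induction on the height of the subtree.

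First, the state still fits after a range reduction. To see this, take a value that some flow assumes with positive conditional probability. Add to the state a label of positive conditional probability that produces this value. The enlarged state fits the current $\Omega$. It gives a $d$-local solution of cost at most $\nu_0$ in which that flow has exactly this value. Hence the value cannot be removed.

It follows that the node cannot be fathomed, so it is partitioned. If the state fits one child, apply the induction hypothesis to that child. Otherwise the branching flow assumes values on both sides of the splitting point. Adding one suitable label then gives a fitting state for each child, and each child has at least $2^{j-1}$ leaves in its subtree. This proves the claim.

The whole tree therefore has at least $2^{n_0-2d}\ge2^{n_0/2}$ leaves. Since $m=O(n)$, (b) follows for small $\varepsilon$. □

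## 7. Summary and Conclusions

For split-pipe networks of new pipes with known flow directions, a fixed convex catalog, and a rational exponent in $(1,2]$, we have determined the worst-case accuracy obtainable in polynomial time from flow intervals of a given ratio, assuming P ≠ NP. The relaxation of Sherali and Smith has the best leading error terms on narrow intervals. With separate tangents for each diameter, it reaches the exact thresholds at every rational ratio, up to an arbitrarily small tolerance. Higher-order products, link-wise convex approximations, range reduction, and branching on flows cannot improve the cost factor with trees of subexponential size, even at orders proportional to the network size.

These are worst-case statements. Our networks have many loops, many fixed flows, and flows of very different magnitudes, and the enhancements may well be valuable on ordinary networks.

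Two questions remain. First, our hardness results assume a small head deficit, and we have not determined the trade-off with cost when the deficit may be of order $\delta$. Second, the guarantees of Section 3 do not cover retained pipe segments or undetermined flow directions.
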